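# Exact Complexity Bounds for the Angular Constrained Minimum Spanning Tree Problem: Subexponential Time for $\alpha\ge\pi/2$ and Polynomial Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

The Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for a shortest spanning tree of $n$ points in the plane in which the edges at each point fit in a wedge of angle $\alpha$. Its existing exact methods are Branch-and-cut algorithms with no subexponential guarantee. We show that, for every $\alpha\ge\pi/2$, it can be solved on a real RAM in time $n^{O(\sqrt{n\log 2\Delta})}$, where the spread $\Delta$ is the ratio of the largest to the smallest distance. For polynomial spread this is $2^{O(\sqrt n\log^{3/2}n)}$. The algorithm rests on a separator theorem for optimal trees.

In contrast with the Euclidean Traveling Salesman Problem, the spread must be restricted. For every fixed, efficiently computable $\alpha\in(0,\pi)$, we prove that $\alpha$-MSTP is NP-hard and, under the Exponential Time Hypothesis, has no $2^{o(n)}$ algorithm, even when $\log\Delta=O(n\log n)$. For $\alpha<\pi/3$, both statements hold already for polynomial spread.

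## 1. Introduction

An instance of the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) consists of an angle $\alpha\in(0,2\pi]$ and a set $V$ of $n\ge2$ distinct points in the plane. The edges of the complete graph on $V$ are segments, weighted by their lengths. A spanning tree is an $\alpha$-spanning tree ($\alpha$-ST) if the edges at each vertex lie in a closed wedge of angle $\alpha$ with apex there. The goal is an $\alpha$-ST of minimum weight.

For example, take three collinear points and $\alpha<\pi$. The middle point cannot be joined to both others, so the longest edge has to be used. In applications, the wedges are the beams of directional antennas, and a link requires each of two antennas to lie in the beam of the other.

An $\alpha$-ST always exists when $\alpha\ge\pi/3$ [7]. Aschner and Katz [2] introduced the optimization problem, proved it NP-hard for $\alpha\in\{2\pi/3,\pi\}$, and gave constant-factor approximations for $\alpha\ge\pi/2$. The ratios were later improved to 4 for $\alpha=2\pi/3$ [4] and to 10 for $\alpha=\pi/2$ [6], a case also known to be NP-hard (see [6]).

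Exact solution was taken up by Cunha and Lucena [9] and by Cunha [8], through integer programming formulations and Branch-and-cut algorithms. They found the instances with $\alpha<\pi$ to be the hardest, and Cunha [8] identified a Stable Set structure in that range. These works leave the worst-case cost of an exact solution open. We know of no earlier bound better than the $3^nn^{O(1)}$ of routine dynamic programming over subsets.

For comparison, the Euclidean Traveling Salesman Problem in the plane is solvable in time $n^{O(\sqrt n)}$ [13], and even $2^{O(\sqrt n)}$ [5], whatever the coordinates. Those algorithms use properties of optimal tours that follow from exchanging a few edges. In an $\alpha$-ST, such an exchange may violate an angular constraint, and turning the offending wedge may destroy other edges.

### 1.1. Our contribution

Let $\Delta$ be the spread of $V$, and let $\Lambda=\log_2(2\Delta)$.

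We prove that, for $\alpha\ge\pi/2$, every optimal $\alpha$-ST can be cut recursively by rectangles, each left by $O(\sqrt{n\Lambda})$ edges (Theorem 1 and Lemma 7). This gives an exact algorithm with running time $n^{O(\sqrt{n\Lambda})}$ on a real RAM (Theorem 2). The time is $2^{o(n)}$ whenever $\Lambda=o(n/\log^2n)$.

We then show that the Stable Set problem on an arbitrary graph, in its Vertex Cover form, can be encoded in $\alpha$-MSTP with linearly many points. This works for every fixed $\alpha\in(0,\pi)$ whose digits are computable in polynomial time. It proves NP-hardness for all these angles. Under the Exponential Time Hypothesis (ETH), it excludes time $2^{o(n)}$ on instances with $\Lambda=O(n\log n)$, and on instances of polynomial spread if $\alpha<\pi/3$ (Theorem 3).

For these angles in $[\pi/2,\pi)$, and under ETH, the two results locate the value of $\Lambda$ at which subexponential solvability ends, up to a factor $\log^3n$. The constants in our algorithm are large, and we make no claim about its practical performance.

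Section 2 fixes the notation and Section 3 collects known tools. Section 4 studies optimal trees, Section 5 gives the algorithm, and Section 6 proves the lower bounds. Section 7 lists open questions. One geometric lemma is proved in the Appendix.

## 2. Notation

We write $|uv|$ for the distance between $u$ and $v$, and $w(\cdot)$ for total edge length. For $U\subseteq V$, $\delta(U)$ is the set of edges with exactly one endpoint in $U$. Disks and wedges are closed, and paths have distinct vertices. Constants hidden in $O(\cdot)$ are absolute.

A graph is *admissible* if the edges at each of its vertices fit in a wedge of angle $\alpha$. Subgraphs of admissible graphs are admissible. Hence no connected admissible graph on $V$ is lighter than an optimal $\alpha$-ST.

For $u\ne v$, define the half-plane
$$H(v;u)=\{x:\langle x-v,\,u-v\rangle\ge0\}.$$
If $\alpha\ge\pi/2$ and $uv$ is the only edge at $v$, then $v$ can accept one more edge to any point of $H(v;u)$. Expanding squared distances gives two facts.

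**(F1)** If $|uv|\ge|ux|$, then $x\in H(v;u)$.

**(F2)** If $c\notin H(v;u)$, then the distance to $c$ strictly decreases along the segment from $u$ to $v$.

Given a disk $B$ of radius $\rho$, the *load* of an edge $e$ is
$$\mu(e)=\begin{cases}\min\{1,\,w(e)/\rho\}&\text{if $e$ has an endpoint in $B$,}\\0&\text{otherwise.}\end{cases}$$
The load of a graph is the sum of the loads of its edges.

As is customary for exact Euclidean algorithms, we count arithmetic operations, square roots and comparisons at unit cost. The angle is given by its sine and cosine. The lower bounds refer to the usual bit model.

## 3. Tools from the literature

We use the following results.

* **Short paths [12].** Any $m$ points in a disk of radius $R$ have a Hamiltonian path of length $O(\sqrt m\,R)$.
* **Centerpoints [16, Section 1.4].** For any $3q$ points in the plane, counted with multiplicity, some point $c$ of their convex hull has the property that every closed half-plane containing $c$ contains at least $q$ of them.
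* **Vertex Cover [15], [10, Chapter 14].** Vertex Cover is NP-hard. Under ETH, it has no $2^{o(N+M)}$ algorithm on graphs with $N$ vertices and $M$ edges.

The next lemma is a weak form of a theorem of Aschner, Katz and Morgenstern [3, Theorem 2.1]. We include their construction in a form that covers collinear points.

**Lemma 1.** *Among any five points, four can be given wedges of angle $\pi/2$ that cover the plane, so that the four points are spanned by a path each of whose edges lies in the wedges of both its endpoints.*

*Proof.* Place a farthest pair at $a=(0,0)$ and $b=(1,0)$. The other points have abscissas in $[0,1]$. After a reflection, two of them, $c$ and $d$, have nonnegative ordinates, with $c$ not to the left of $d$. Give $a,b,c,d$ the quadrants that open up-right, up-left, down-left and down-right, respectively. The first two cover the upper half-plane and the last two cover the lower one. The path is $c,a,b,d$. ∎

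We call these four points, with their wedges and path, a *hub*.

## 4. The structure of optimal $\alpha$-STs

In this section and the next, $\alpha\ge\pi/2$. We first show that $m$ points stripped of their edges can be reconnected at cost $O(\sqrt m)$ times their diameter. We then show that a tree of excessive load has so many removable parts that deleting them together pays for this reconnection.

### 4.1. Reconnecting free points

The first lemma uses (F1) in the manner of Fekete and Woeginger [11].

**Lemma 2.** *Let $u\ne v$, and let $X,Y$ be disjoint sets of five points each, containing neither $u$ nor $v$. There is a path from $u$ to $v$ with at most seven edges, with inner vertices in $X\cup Y$, and with all angles at most $\pi/2$. On this path, the neighbor of $u$ is in $X$ and the neighbor of $v$ is in $Y$.*

*Proof.* Let $x$ be a point of $X$ nearest to $u$. Two of the other four points, $x'$ and $x''$, satisfy $\angle x'xx''\le\pi/2$. By (F1), both paths
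$$u,x',x\qquad\text{and}\qquad u,x'',x,x'$$
have all angles at most $\pi/2$. They end with the same edge, traversed in opposite directions. Obtain $y,y'\in Y$ and two paths from $v$ in the same way.

Choose $p\in\{x,x'\}$ and $q\in\{y,y'\}$ with $|pq|$ maximum. Join the path ending at $p$ to the path ending at $q$ by the edge $pq$. By (F1), the angles at $p$ and $q$ are at most $\pi/2$. ∎

We call this path a *link* between $(u,X)$ and $(v,Y)$. The next proof places hubs along a short path, as in [2, 3].

**Lemma 3.** *Let $t\in\{1,2\}$. Suppose that a disk of radius $R$ contains a set $F$ of $m\ge36$ points and $t$ further points $u_1,\dots,u_t$. Let $X_1,\dots,X_t$ be disjoint five-point subsets of $F$. Then $F\cup\{u_1,\dots,u_t\}$ has an admissible spanning tree of weight $O(\sqrt m\,R)$ in which each $u_k$ is a leaf adjacent to a point of $X_k$.*

*Proof.* Order $F\setminus\bigcup_kX_k$ along a path of length $O(\sqrt m\,R)$, and cut the order into groups of 26 to 51 consecutive points. Choose a hub in each group.

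Among any 17 other points of the group, five lie in one wedge of the hub. Applying this twice gives two pairs $(h,X)$, the *entrance* and the *exit* of the group. In each pair, $h$ is a hub point and $X$ consists of five non-hub points in its wedge. The two five-point sets are disjoint.

Link the exit of each group to the entrance of the next. Link $(u_1,X_1)$ to the first entrance and, if $t=2$, link $(u_2,X_2)$ to the last exit. Attach every unused point as a leaf to a hub point whose wedge contains it. Use the hub of its own group, or the first hub for points of the sets $X_k$.

The result is an admissible tree. The $O(1)$ edges that involve the $u_k$ or the $X_k$ have total length $O(R)$. Each group accounts for $O(1)$ other edges, none longer than the subpath through that group and the next. The weight bound follows. ∎

### 4.2. Shortcuts in paths

To apply Lemma 2 at a vertex of a path, we need several later vertices in the half-plane behind it. A path without such a vertex is short.

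**Lemma 4.** *Let $P=v_0\dots v_k$ be a path and $q$ a positive integer. Suppose that, for each $i\ge1$, $H(v_i;v_{i-1})$ contains fewer than $q$ of the vertices $v_{i+1},\dots,v_k$. Then the length of $P$ inside any disk of radius $r$ is at most $7000\,qr$.*

For $q=1$ the path is self-approaching, and a length bound is due to Icking, Klein and Langetepe [14]. The general case is proved in the Appendix.

Fix a disk $B$ of radius $\rho$, and take its center as the origin. Let $B(r)$ be the concentric disk of radius $r$. A *shortcut* of a path $v_0\dots v_k$ consists of a subpath $P'=v_i\dots v_j$ with $0<i<j<k$, two disjoint five-point sets $X,Y$ of inner vertices of $P'$, and a number $r\ge\rho$, such that
$$X\subseteq H(v_i;v_{i-1}),\qquad Y\subseteq H(v_j;v_{j+1}),$$
$$\{v_i,v_j\}\cup X\cup Y\subseteq B(r),\qquad w(P')\ge28r.$$
A link between $(v_i,X)$ and $(v_j,Y)$ then has length at most $14r\le w(P')/2$.

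**Lemma 5.** *There is an absolute constant $C_0$ such that every path of load at least $C_0$ has a shortcut.*

*Proof.* A *visit* is a maximal run of consecutive vertices in $B(2\rho)$ that includes a vertex of $B$. Every edge of positive load lies within, enters or leaves a visit. Let $C_1$ be a large constant.

*Case 1: some visit has length at least $C_1\rho$.* Its edges have length at most $4\rho$, so it contains three successive vertex-disjoint subpaths, each longer than $70000\rho$. Lemma 4 with $q=5$ gives $v_i$ and $X$ in the first. Applied to the third in reverse, it gives $v_j$ and $Y$. The second ensures that these form a shortcut with $r=2\rho$.

*Case 2: all visits are shorter.* Each visit accounts for load at most $C_1+2$. By choosing $C_0$ large, we make the number of visits exceed any required constant. Discard the first and last visits, and divide the rest into an earlier and a later half.

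The edge entering a visit starts at a vertex outside $B(2\rho)$, its *source*. It first meets the boundary of $B(2\rho)$ at an *entry point*. Cover this boundary by 26 arcs of length at most $\rho/2$, and take 184 visits of the earlier half with entry points on one arc. Let $s$ be the entry point of the first of them, and let $c$ be a centerpoint of the other 183 entry points. Then $|sc|\le\rho/2$.

The first of these visits contains a vertex $v\in B$, and
$$|vc|\ge|vs|-|sc|\ge\rho/2\ge|sc|.$$
By (F2), some vertex $v_i$ of that visit has $c\in H(v_i;v_{i-1})$. This half-plane therefore contains 61 of the later entry points, and hence an endpoint of each of the corresponding entering edges. These edges are vertex-disjoint and come after $v_i$.

Select the five of these edges whose sources are nearest to the origin. Let $X$ consist of one endpoint of each, lying in $H(v_i;v_{i-1})$, and let $r_X>2\rho$ be the largest norm of the five sources. Then $X\cup\{v_i\}\subseteq B(r_X)$.

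For each of the other 56 edges, the stretch of the path from its source to the next vertex of $B$ has length at least $r_X-\rho\ge r_X/2$. These stretches are edge-disjoint, so their total length is at least $28r_X$.

The same argument, applied to the later half in reverse, gives $v_j$, $Y$ and $r_Y$. The path meets $v_i$, $X$, $Y$, $v_j$ in this order, and all the stretches lie between $v_i$ and $v_j$. We obtain a shortcut with $r=\max\{r_X,r_Y\}$. ∎

### 4.3. The weight of branches

Let $T$ be an optimal $\alpha$-ST, rooted arbitrarily, and let $p(v)$ be the parent of $v$. The *branch* $T_v$ of a non-root vertex $v$ is the subtree below $v$ together with the edge $vp(v)$. Its *members* are $v$ and the descendants of $v$, and its *base* is $p(v)$. Branches are *disjoint* if they share no member.

**Lemma 6.** *If pairwise disjoint branches with $m$ members in total lie, with their bases, in a disk of radius $R$, then their total weight is $O(\sqrt m\,R)$.*

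*Proof.* Let $F$ be the set of members. Then $T-F$ is a tree that contains all the bases. For $v\in F$, let $P_v$ be the path to $v$ from the base of the given branch of which $v$ is a member. For each vertex $u$, fix a wedge $W(u)$ of angle $\alpha$ that contains its edges in $T$.

The *regions* of $v\in F$ are $H(v;p(v))$ and $W(p(v))$. Call $v$ *open* if one of its regions contains at least 36 points of $F$ that are not on $P_v$.

*Case 1: some vertex is open.* Choose an open $v$ with no open proper ancestor. Lemma 4 applies to $P_v$ with $q=36$, so $w(P_v)=O(R)$. Put $u=v$ or $u=p(v)$, according as the first or the second region makes $v$ open. Let $X$ consist of five of the 36 points.

Delete all edges of the branches, except those of $P_v$ up to $u$. Use Lemma 3 with $(u,X)$ to reconnect the members that are not on the retained path. At $u$, either there are just two edges, at angle at most $\pi/2$, or all edges lie in $W(u)$. The result is thus an $\alpha$-ST in which the branches have been replaced by edges of weight $O(\sqrt m\,R)$. The optimality of $T$ gives the claim.

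*Case 2: no vertex is open.* Now Lemma 4 applies to every $P_v$. For $\ell\le R$, take a grid of squares of side $\ell/2$, and divide the directions into eight intervals of length $\pi/4$. Let $Q$ be the set of $v\in F$ that lie in one given square, satisfy $\ell<|vp(v)|\le2\ell$, and have the direction of $p(v)-v$ in one given interval. We claim that $|Q|=O(1)$.

Let $v\in Q$. Each point of $Q$ that is $v$ or an ancestor of $v$ contributes to $P_v$ an edge longer than $\ell$, lying within distance $3\ell$ of $v$. By Lemma 4 there are $O(1)$ such points. Since $v$ is not open, its regions contain $O(1)$ points of $Q$. If $|Q|$ exceeded a suitable constant, there would therefore be three points $a,b,c\in Q$, none of which lies in a region of another.

Rotate the plane so that the interval of directions is centered on the vertical. Since $b\notin H(a;p(a))$ and $a\notin H(b;p(b))$, the vector $b-a$ is orthogonal to some direction in the interval. Thus $ab$, and likewise $bc$ and $ac$, is within $\pi/8$ of horizontal.

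Name the points so that $b$ is horizontally between $a$ and $c$. Then $a$ and $c$ lie on opposite sides of the line through $b$ and $p(b)$. Both are within distance $\ell/\sqrt2$ of $b$, so, seen from $p(b)$, both are within angle $\pi/4$ of $b$. The wedge $W(p(b))$ contains $b$ and has angle at least $\pi/2$. It must contain $a$ or $c$, a contradiction. This proves the claim.

The branches therefore have $O(R^2/\ell^2)$ edges with length in $(\ell,2\ell]$. Summing over $\ell=R,R/2,\dots$ with $\ell>R/\sqrt m$ gives weight $O(\sqrt m\,R)$. The other edges number at most $m$, and each has length at most $2R/\sqrt m$. ∎

### 4.4. The load of an optimal tree

**Theorem 1.** *Let $\alpha\ge\pi/2$. With respect to every disk, every optimal $\alpha$-ST has load $O(\sqrt{n\Lambda})$.*

*Proof.* Let $T$ be optimal and rooted, and let $B=B(\rho)$ be the disk. We may assume that $B$ contains a vertex. Let $d$ be the smallest distance in $V$. If $\rho<d/2$, the load equals the degree of that vertex, which is also the load for the disk of radius $d/2$ around it. So we may assume $\rho\ge d/2$.

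The *radius* of a subgraph is the least $R\in\{\rho,2\rho,4\rho,\dots\}$ such that the subgraph lies in $B(R)$. Since $V\subseteq B((1+2\Delta)\rho)$, only $O(\Lambda)$ radii occur. By the Cauchy–Schwarz inequality, nonnegative numbers $n_R$ indexed by these radii satisfy
$$\sum_Rn_R\le n\quad\Longrightarrow\quad\sum_R\sqrt{n_R}=O(\sqrt{n\Lambda}).\tag{1}$$

*The skeleton.* A branch of radius $R$ is *large* if its weight is at least $R/4$. Let $S$ consist of the root and the paths from it to all $v$ for which $T_v$ is large.

The branches at the non-root leaves of $S$ are large and pairwise disjoint. If those of radius $R$ have $n_R$ members, Lemma 6 shows that there are $O(\sqrt{n_R})$ of them. By (1), $S$ has $O(\sqrt{n\Lambda})$ leaves. Hence its edges split into $O(\sqrt{n\Lambda})$ paths whose inner vertices have degree two in $S$.

*The twigs.* The remaining edges form the disjoint branches $T_v$ with $v\notin S$ and $p(v)\in S$. We call them *twigs*. No twig is large. A twig of radius $R>\rho$ has a vertex of norm greater than $R/2$, so all its vertices, including its base, have norm greater than $R/4$. Consequently,
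$$\text{a twig with a vertex in }B(R'),\ R'\ge\rho,\text{ lies in }B(4R').\tag{2}$$
In particular, the twigs of positive load lie in $B(4\rho)$. By Lemma 6, their total load is $O(\sqrt n)$.

*The paths.* Cut each path of $S$ into edge-disjoint pieces with load in $[C_0,C_0+1)$ and a remainder of load less than $C_0$. The remainders contribute $O(\sqrt{n\Lambda})$, so it suffices to count the pieces.

Choose a shortcut in each piece by Lemma 5. The subpaths $P'$ of these shortcuts avoid the ends of the pieces, so they are vertex-disjoint. If $P'$ has radius $R$, then $w(P')\ge R/4$. This is clear for $R=\rho$. Otherwise it follows from
$$w(P')\ge R/2-r\ge R/2-w(P')/28.$$

Fix $R$. Let $N_R$ be the number of subpaths $P'$ of radius $R$, and let $n_R$ count their vertices together with the members of the twigs based on them. By (2), all these vertices lie in $B(4R)$. We claim that $N_R=O(\sqrt{n_R})$, and may assume $N_R\ge8$.

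Delete the edges of these subpaths and twigs. Each end of a subpath retains exactly one edge, and the other counted vertices become isolated. For every subpath but one, insert a link between $(v_i,X)$ and $(v_j,Y)$. Each link is shorter than its subpath by at least $R/8$.

Let $F$ be the set of vertices that are still isolated. It contains the sets $X,Y$ of the exceptional subpath and at least four points from each of the others, so $|F|\ge36$. Apply Lemma 3 to $F$, with the two ends of the exceptional subpath and its sets $X,Y$.

The ends of each deleted subpath are joined again, and every vertex is covered, so the new graph is connected. Each end has two edges, at angle at most $\pi/2$ by the definition of a shortcut. Thus the graph is admissible. The optimality of $T$ yields
$$(N_R-1)\,R/8\le O(\sqrt{n_R}\,R),$$
which proves the claim. The vertex sets counted for different $R$ are disjoint, so (1) completes the proof. ∎

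Theorem 1 fails for every fixed $\alpha<\pi/2$, by an example of the kind used in [3]. Take $n-1$ evenly spaced points on a horizontal segment, and one point sufficiently far above its middle. The spread can be kept proportional to $n$. No point of the segment can have both a horizontal edge and an edge to the top point. The only $\alpha$-ST is therefore a star, which has load $n-1$ for a small disk around the top point.

## 5. A subexponential exact algorithm

Let $\lambda=O(\sqrt{n\Lambda})$ be the bound of Theorem 1. Let $\mathcal U$ be the family of nonempty sets $V\cap Q$, where $Q$ is an axis-parallel rectangle. It has $O(n^4)$ members. We cut rectangles in their middle third, as in Arora's tilings [1].

**Lemma 7.** *Let $\alpha\ge\pi/2$ and let $T$ be an optimal $\alpha$-ST. Then $V$ can be split recursively in two, down to singletons, so that every set $U$ that arises belongs to $\mathcal U$ and has at most $12\lambda$ edges of $T$ in $\delta(U)$.*

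*Proof.* Start with a square containing $V$ in its interior. Suppose that the current rectangle $Q$ contains at least two points and has longer side $s$. Measure loads with respect to a disk of radius $s$ containing $Q$.

Draw a line perpendicular to the longer side, uniformly at random in its middle third. An edge $e$ with an endpoint in $Q$ meets it with probability at most $\min\{1,3w(e)/s\}\le3\mu(e)$. Some such line therefore avoids $V$ and meets at most $3\lambda$ edges of $T$ that have an endpoint in $Q$. Cut along it and recurse. The process ends because the side lengths decrease geometrically. Empty parts are ignored.

An edge of $T$ with exactly one endpoint in a rectangle meets one of its four sides. That side lies on a line chosen for a larger rectangle, and the edge was counted when the line was chosen. This gives the bound $12\lambda$. ∎

**Theorem 2.** *For every $\alpha\ge\pi/2$, which may be part of the input, an optimal $\alpha$-ST can be computed deterministically in time $n^{O(\sqrt{n\Lambda})}$ on a real RAM.*

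*Proof.* A *state* is a triple $(U,D,\Pi)$, where $U\in\mathcal U$, $D\subseteq\delta(U)$ has at most $12\lambda$ edges, and $\Pi$ is a partition of the endpoints of $D$ in $U$. There are $n^{O(\lambda)}$ states. We compute their values in order of increasing $|U|$.

A state with $U=\{v\}$ has value 0 if $D$ is nonempty and admissible at $v$, and value $\infty$ otherwise.

For larger $U$, try all pairs of states $(U_1,D_1,\Pi_1)$ and $(U_2,D_2,\Pi_2)$ such that $U_1,U_2$ partition $U$ and $D_1,D_2$ contain the same set $A$ of edges between $U_1$ and $U_2$. Put $D=(D_1\cup D_2)\setminus A$, and merge the classes of $\Pi_1$ and $\Pi_2$ along $A$.

* If $U\ne V$, require $|D|\le12\lambda$, and require every merged class to contain an endpoint of $D$. Let $\Pi$ be the induced partition of these endpoints.
* If $U=V$, require a single merged class.

The value of $(U,D,\Pi)$ is the least sum of $w(A)$ and the two values, over the pairs that produce it.

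By induction, a finite value is the weight of an edge set inside $U$ that, together with $D$, is admissible at every vertex of $U$. Its components correspond to the classes of $\Pi$ when $U\ne V$, and it is connected when $U=V$. The final value is therefore at least the optimum.

Conversely, an optimal tree and the splits of Lemma 7 give a valid sequence of combinations. So the final value equals the optimum. The corresponding graph is a tree because weights are positive. The running time is $n^{O(\lambda)}$. ∎

The proofs of Theorems 1 and 2 remain valid when each vertex has its own angle, provided that all angles are at least $\pi/2$.

## 6. Computational lower bounds

**Theorem 3.** *Fix $\alpha\in(0,\pi)$ whose first $b$ binary digits can be computed in time polynomial in $b$, such as a rational multiple of $\pi$. On feasible instances with integer coordinates of $O(n\log n)$ bits, $\alpha$-MSTP is NP-hard and, under ETH, has no $2^{o(n)}$ algorithm. If $\alpha<\pi/3$, both statements hold with coordinates of $O(\log n)$ bits.*

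Let $\Gamma$ be a graph with vertices $1,\dots,N$, with $M\ge1$ edges, and with minimum vertex cover size $\tau$. We construct $n=3N+4M+2$ points whose optimal weight determines $\tau$.

### 6.1. Points for the vertices

The set $V_0$ lies on the vertical axis. It contains a bottom point at height 3 and a top point at height $h=40N+38$. For each $i\le N$, it contains a triple $b_i,a_i,c_i$ at heights $40i-2$, $40i$ and $40i+3$. The triples and the two extreme points are separated by $N+1$ *gaps* of length 35.

Since $\alpha<\pi$, the edges at any point of an $\alpha$-ST of $V_0$ all go up or all go down. We say that $i$ is *selected* if the edges at $a_i$ go up.

**Lemma 8.** *For every $C\subseteq\{1,\dots,N\}$, the least weight of an $\alpha$-ST of $V_0$ with selected set $C$ is $49N+35+2|C|$.*

*Proof.* Use one edge across each gap.

* If $i\notin C$, use $b_ia_i$ and $b_ic_i$. Let the edge from below end at $a_i$, and let the edge going above start at $b_i$. The length of the tree between the heights of $b_i$ and $c_i$ is 14.
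* If $i\in C$, use $a_ic_i$ and $b_ic_i$. Let the edge from below end at $c_i$, and let the edge going above start at $a_i$. The corresponding length is 16.

This attains the stated weight.

Conversely, consider a triple whose two adjacent gaps are each crossed once. By connectivity, both crossing edges end in the triple, and the triple induces a tree. As $a_i$ cannot be joined to both $b_i$ and $c_i$, this tree is one of the two above. The edge from below must end at a point whose edges go down, and the other edge must start at a point whose edges go up. So the length over the triple is at least 14, or at least 16 if $i$ is selected.

A gap crossed more than once contributes an extra 35. This exceeds the total of at most 32 required for its adjacent triples. ∎

### 6.2. Points for the edges

Choose a constant $A\ge10$ that is large in terms of $\alpha$, and then an integer constant $K_0$ that is large in terms of $\alpha$ and $A$. Put
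$$K=K_0(N+M)^2,\qquad\varepsilon=\frac1{4M}.$$

Consider the $j$-th edge $\{x,y\}$ of $\Gamma$, with $x<y$. Its *gadget* consists of four points $p,q_0,q_1,q_2$. The point $p=p_j$ lies on the ray from the origin that makes angle $\theta_j=jA/K$ with the upward axis, on the left. Its distance $L=L_j\ge K^4/2$ from the origin is chosen in Section 6.3.

Let $\varphi(z)$ be the signed angle at $p$ from the direction of the origin to the direction of $z$, positive on the side of $V_0$. Put $s=L/K$ and $\xi=40(y-x)$. The other three points are placed as follows.

| Point | Distance from $p$ | Value of $\varphi$ |
|---|---|---|
| $q_0$ | $s-2K+\xi$ | $-\alpha$ |
| $q_1$ | $s$ | $\varphi(0,40x+1)-\alpha$ |
| $q_2$ | $s+K$ | $\varphi(0,40y+1)-\alpha$ |

Define
$$\gamma_j=L+s+5K-2\xi-40x=L+s+5K-\xi-40y.$$
We use three estimates.

**(E1)** For $0\le g\le h$, we have $0\le\varphi(0,g)\le2h/L$. The derivative of $\varphi(0,g)$ in $g$ is $L\sin\theta_j/|p-(0,g)|^2\ge1/(KL)$. Hence an edge from $p$ to the point of $V_0$ at height $g$ is compatible with $pq_1$ exactly when $g\le40x$, and with $pq_2$ exactly when $g\le40y$. Each comparison with $\alpha$ has a margin of at least $1/(KL)$.

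**(E2)** The points $p,q_0,q_1,q_2$ lie, in this order, within $O(h/K)$ of the ray $\varphi=-\alpha$, and are at least $K/2$ apart. Every segment between them is therefore parallel to that ray up to an angle $O(h/K^2)$. Its length is the difference of the distances from $p$, up to $O(h/K)$.

**(E3)** For $0\le g\le h$, we have $|p-(0,g)|=L-g+O(h\theta_j^2+h^2/L)$.

Round all coordinates to multiples of $K^{-3}$. This changes lengths by $O(K^{-3})$ and angles at $p$ by $O(1/(K^2L))$. It therefore preserves the compatibilities in (E1) and the bounds in (E2). For large $K_0$, the total length error over four edges, including rounding, is at most $\varepsilon$.

An *attachment* is an admissible graph made of a spanning tree of the gadget and one edge from $p$ to $V_0$.

**Lemma 9.**

*(a) For each of $a_x$ and $a_y$, some attachment ending there has weight at most $\gamma_j+\varepsilon$.*

*(b) Every attachment has weight at least $\gamma_j-\varepsilon$. If it ends at neither $a_x$ nor $a_y$, its weight is at least $\gamma_j+2-\varepsilon$.*

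*(c) If $\alpha<\pi/2$, no point $q_k$ can have, in an admissible graph, both an edge inside the gadget and an edge to a point within distance $4L/K^3$ of the origin.*

*Proof.* If $p$ has two edges inside the gadget, the attachment weighs at least $L+2s-O(K)>\gamma_j+2$. Suppose that it has only one. By (E2), no gadget point can have neighbors on both sides in the order $p,q_0,q_1,q_2$. This leaves three trees. Let $g$ be the height at which the attachment ends. The estimates give the following, with weights correct up to $\varepsilon$.

| Tree | Admissible exactly when | Weight of the attachment |
|---|---|---|
| $pq_1,\ q_1q_0,\ q_0q_2$ | $g\le40x$ | $\gamma_j+40x-g$ |
| $pq_2,\ q_2q_1,\ q_2q_0$ | $g\le40y$ | $\gamma_j+40y-g$ |
| $pq_2,\ q_2q_0,\ q_0q_1$ | $g\le40y$ | $\gamma_j+40y-g+K-\xi$ |

Heights in $V_0$ differ by at least 2, and $K\ge\xi$. This proves (a) and (b).

For (c), measure directions as in the definition of $\varphi$. The point $q_k$ lies on the negative side of the line through $p$ and the origin, at distance $s\sin\alpha+O(K)$ from it. An edge from $q_k$ to a point within $4L/K^3$ of the origin thus has direction between $\sin\alpha/(2K)$ and $2/K$. An edge inside the gadget has direction $-\alpha$ or $\pi-\alpha$, up to $O(h/K^2)$. Since $h/K=O(1/K_0)$ and $\pi-\alpha>\alpha$, the angle between the two edges exceeds $\alpha$ in both cases. ∎

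### 6.3. Proof of Theorem 3

Let $W=49N+35+\sum_j\gamma_j$. Call an $\alpha$-ST *regular* if it consists of an $\alpha$-ST of $V_0$ and one attachment per gadget.

Edges from $V_0$ to the gadgets are within $O(AM/K)$ of the upward direction. So $a_i$ can receive any number of them if $i$ is selected, and none otherwise. A minimum vertex cover therefore gives, by Lemmas 8 and 9(a), a regular tree of weight at most $W+2\tau+1/4$.

Conversely, suppose that the selected set $C$ of a regular tree leaves $u$ edges of $\Gamma$ uncovered. By Lemmas 8 and 9(b), the tree weighs at least $W+2|C|+2u-1/4$, and $|C|+u\ge\tau$. Thus, if an optimal tree $T$ is regular, then
$$|w(T)-W-2\tau|\le1/4.\tag{3}$$
We now choose the distances $L_j$ so that every optimal tree $T$ is regular. For any choice, $w(T)\le W+2N+1/4$.

**Any $\alpha<\pi$.** Put $L_j=K^{3j+1}$ for $j\ge0$. Let $V_j$ consist of $V_0$ and the first $j$ gadgets. It lies within distance $2L_j$ of the origin. We show, for $j=M,\dots,1$, that the edges of $T$ inside $V_j$ that meet gadget $j$ form an attachment.

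Assume this for all larger indices. Then $V_j$ induces a subtree of $T$. By Lemma 9(b), its weight is at most
$$51N+36+\sum_{i\le j}\gamma_i=L_j+L_j/K+O(L_{j-1}).\tag{4}$$
Every edge from gadget $j$ to $V_{j-1}$ is longer than $2L_j/3$. Hence there is exactly one such edge $e$, and the gadget induces a tree.

The edge $e$ is incident to $p_j$. For $\alpha<\pi/2$, this is Lemma 9(c). For $\alpha\ge\pi/2$, the angle at $p_j$ between the origin and any $q_k$ is at least $\pi/2-O(h/L_j)$. The law of cosines then gives
$$|q_k|\ge L_j+\frac{L_j}{3K^2}=L_j+\frac K3L_{j-1}.$$
The tree inside the gadget weighs at least $L_j/K$. If $e$ were incident to $q_k$, the total would be at least $L_j+L_j/K+(K/3-2)L_{j-1}$, contradicting (4).

The other end of $e$ lies in $V_0$. To see this, let $z$ belong to gadget $i<j$. It is within $2L_i/K$ of $p_i$. The point $p_i$ is on the positive side of the line through $p_j$ and the origin, at distance at least $6L_i/K$ from it. Therefore the angle $\varphi(z)$, measured at $p_j$, satisfies
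$$K^3/L_j\le\varphi(z)=O(K^{-3}).$$
Every $q_k$ has $\varphi(q_k)=-\alpha+O(h/L_j)$. So $p_jz$ makes an angle larger than $\alpha$ with each possible gadget edge at $p_j$, and it cannot be $e$. This completes the induction, and $T$ is regular.

**The case $\alpha<\pi/3$.** Here all gadgets can be placed at one scale. Let $\ell$ be the line through $(0,K^4)$ that makes the angle $(\pi-\alpha)/2$ with both the vertical axis and the direction $(-\sin\alpha,-\cos\alpha)$. This angle exceeds $\alpha$. Choose $L_j$ so that $p_j\in\ell$. Then $L_j=K^4(1+O(AM/K))$.

The points $p_j$ are at least $AK^3/4$ apart, and each gadget has diameter $O(K^3)$. There are three kinds of edges at gadget points.

* Edges between different gadgets are parallel to $\ell$, up to $O(1/A)$.
* Edges inside a gadget are parallel to $(-\sin\alpha,-\cos\alpha)$, up to $O(AM/K)$.
* Edges to $V_0$ are vertical, up to $O(AM/K)$.

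By the choice of $A$ and $K_0$, a vertex with an edge of the first kind has no edge of another kind. Since $T$ is connected and contains $V_0$, it has no edge of the first kind.

Every gadget thus has an edge to $V_0$, of length at least $K^4(1-O(AM/K))$. On the other hand, $w(T)\le MK^4(1+O(AM/K))$. Since $AM^2/K\le A/K_0$ is small, there are exactly $M$ such edges. Each gadget then induces a tree, and so does $V_0$. By Lemma 9(c), $T$ is regular.

**Conclusion.** In both constructions, (3) shows that $\tau$ can be recovered from approximations of $w(T)$ and $W$ with error at most $1/4$ each. Scaling by $K^3$ makes the coordinates integers. Their magnitude is $O(K^{3M+4})$ in the first construction and $O(K^7)$ in the second, which gives the stated numbers of bits. By the assumption on $\alpha$, they can be computed in polynomial time. As $n=O(N+M)$, the theorem follows from the hardness of Vertex Cover. ∎

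## 7. Conclusions

For $\alpha\ge\pi/2$, optimal $\alpha$-STs have recursive separators with $O(\sqrt{n\Lambda})$ edges, and $\alpha$-MSTP is solvable in subexponential time whenever $\Lambda=o(n/\log^2n)$. For fixed, efficiently computable $\alpha<\pi$ and unrestricted spread, the problem encodes Vertex Cover with linearly many points. Under ETH, no exact method then runs in time $2^{o(n)}$, whichever formulation it uses.

Three questions remain open. The first is the complexity for $\pi/3\le\alpha<\pi/2$ and polynomial spread, where Theorem 1 fails and our single-scale reduction does not apply. The second is whether the dependence on the spread can be removed for $\alpha\ge\pi$. The third is the optimal exponent for $\alpha\ge\pi/2$ and polynomial spread, for which we have not proved a matching lower bound.

## Appendix. Proof of Lemma 4

Divide the directions into 24 half-open intervals of length $\pi/12$, and call their middle unit vectors *axes*. Fix $i\ge1$. The intervals divide the plane minus $v_i$ into 24 convex cones with apex $v_i$. A cone is *heavy* if it contains at least $3q$ of the later vertices $v_{i+1},\dots,v_k$.

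Let $Z$ and $Z'$ be distinct heavy cones, and let $v_j$ be the first later vertex in their union, say $v_j\in Z$. Take a centerpoint $c\in Z'$ of $3q$ later vertices in $Z'$. All of them come after $v_j$. For $i<l\le j$, the half-plane $H(v_l;v_{l-1})$ contains fewer than $q$ of them, so it does not contain $c$. By (F2), $|v_jc|<|v_ic|$, and hence $\angle v_jv_ic<\pi/2$. The axes of $Z$ and $Z'$ therefore make an angle less than $\pi/2+\pi/12$. This angle is a multiple of $\pi/12$, so it is at most $\pi/2$.

Let $Z_0$ be the cone in the direction of $v_i-v_{i-1}$. Every heavy cone contains a vertex outside $H(v_i;v_{i-1})$. In the same way, its axis is within $\pi/2$ of the axis of $Z_0$.

Directions that are pairwise within $\pi/2$ lie in an arc of length $\pi/2$. So some axis $g$ is within $\pi/4+\pi/24<\pi/3$ of every direction in $Z_0$ and in the heavy cones. Assign the edge $v_{i-1}v_i$ to $g$. Then
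$$\langle v_i-v_{i-1},g\rangle\ge\tfrac12|v_{i-1}v_i|.\tag{5}$$
Moreover, fewer than $72q$ later vertices $x$ satisfy $\langle x,g\rangle<\langle v_i,g\rangle$, since none of them lies in a heavy cone.

Now fix an axis $g$ and a real number $t$. Consider the edges assigned to $g$ with $\langle v_{i-1},g\rangle<t<\langle v_i,g\rangle$. If $v_{i-1}v_i$ is the first of them, the starting vertices of the others come after $v_i$ and have smaller inner product with $g$ than $v_i$ has. There are thus at most $72q$ such edges.

Integrate over the projection of the disk on $g$, an interval of length $2r$. By (5), the edges assigned to $g$ have length at most $2\cdot72q\cdot2r=288qr$ inside the disk. Summing over the 24 axes gives at most $6912\,qr$. ∎
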